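\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ce}{\mathcal{C}_e}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\ww}{\bm{w}}
\newcommand{\wh}{\hat{\bm{w}}}
\newcommand{\wb}{\bar{\bm{w}}}
\newcommand{\uu}{\bm{u}}
\newcommand{\LL}{\bm{\Lambda}}
\newcommand{\LLa}{\tilde{\bm{\Lambda}}}
\newcommand{\La}{\tilde{\Lambda}}
\newcommand{\Sep}{S_{e,\bm{p}}}
\newcommand{\Sfp}{S_{f,\bm{p}}}
\newcommand{\etrue}{\epsilon_{\mathrm{true}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

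\title{The Minimax True Error of Federated Training\\ for Collaborative Inference with Early Exits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a collaborative inference system, small devices answer some requests with the early exits of a shared network and pass the others to stronger nodes. Kaplan et al.\ (2024) proposed a federated training algorithm for such systems and bounded its true error by the sum of a generalization, a bias, and an optimization term. We determine how small the true error can be in their setting of bounded, smooth, strongly convex losses. The answer is the value of a convex program that distributes the weight of each exit among the nodes that train it. After an explicit number of rounds, a new algorithm attains this value up to a universal constant. No protocol does better by more than a universal constant when the sets of nodes training the exits are nested or disjoint. For arbitrary sets, the two bounds differ by at most a constant times the number of exits. The result holds jointly in the serving rates, dataset sizes, pseudo-dimensions, condition number, and sampling probabilities. We also sharpen the guarantee for the original algorithm, and show that its aggregation rule can lose a factor proportional to the number of exits, whatever exit weights it is given.
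\end{abstract}

\section{Introduction}

A phone, an edge server, and a cloud machine cannot run the same model, but they can run prefixes of one network. A Collaborative Inference System (CIS) built in this way serves each request at one of several exits. Its quality is the average loss over served requests, so each exit $e$ matters in proportion to its serving rate $\Lambda_e$. The training data are distributed differently: a sample contributes to an exit only if the node that stores it trains that exit.

Kaplan, Rodio, Si Salem, Xu, and Neglia~\cite{kaplan} formulated this as a Federated Learning (FL) problem. Their algorithm gives exit $e$ a weight $\La_e$, lets node $i$ train it with probability $p_{i,e}$, and runs $T$ rounds of $J$ local steps. Their main theorem bounds the expected excess population loss, called the \emph{true error}, by
\begin{equation}\label{eq:old}
O\Bigg(\sum_{e}\La_e\sqrt{\frac{d_e}{|\Sep|}}\Bigg)+O(\delta)+O\Big(\frac{B}{JT}\Big).
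\end{equation}
Here $d_e$ is the pseudo-dimension of exit $e$, $\Sep$ is the data available to it, $\delta$ is the total variation distance between $\LLa$ and $\LL$, and $B$ grows quadratically in $J$.

The bound~\eqref{eq:old} is used to choose the weights, so its tightness matters. Strong convexity suggests that faster rates are possible, but the classical rates for a single loss do not give the answer. Exits share both parameters and samples, and some are limited by their dimension while others are limited by the condition number $\kappa$. We give upper and lower bounds that account for these interactions.

\paragraph{Contributions.}
\begin{enumerate}
\item We define a convex program with value $\Psi(\LL)$. For losses in $[0,M]$ and $T$ above an explicit threshold, we give an algorithm with true error $O(M\Psi(\LL)+M\min\{\delta,\kappa\delta^2\})$. It uses the same sampling probabilities and the same gradient budget as the algorithm of~\cite{kaplan}.
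\item We prove that every protocol has worst-case true error $\Omega(M\Psi(\LL))$ when the sets of nodes training the exits are nested or disjoint. The same holds for arbitrary sets if the number of exits is bounded or if all pseudo-dimensions are at least $\kappa$. The bias term is also sharp.
\item We improve~\eqref{eq:old} for the original algorithm. The generalization term gains a dimension-free fast rate, and the bias becomes quadratic for small $\delta$.
\item We show that weighting nodes by dataset size can be suboptimal by a factor of order $E$, the number of exits, for every choice of $\LLa$.
\end{enumerate}

\section{Background and Related Work}

We review work on training early exit networks, and then the results on which our proofs build.

\subsection{Federated Training of Early Exit Networks}

Early exits were introduced in~\cite{branchy}. The algorithm of~\cite{kaplan}, the closest work to ours, adapts FedAvg~\cite{fedavg} to them. We take from~\cite{kaplan} the objective, the sampling model, and the division of the error into three parts. Later theory includes PAC-Bayesian bounds for adaptive-depth prediction~\cite{guo}, stationarity guarantees for personalized federated early exit networks~\cite{liu}, and convergence and stability bounds for sub-model training~\cite{submodel}. We know of no earlier minimax analysis of the objective of~\cite{kaplan}.

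\subsection{Fast Rates and Weighted Objectives}

For one $G$-Lipschitz, $\mu$-strongly convex loss, stability gives excess risk $O(G^2/(\mu n))$ from $n$ samples~\cite{be,ssss}. Hardt et al.~\cite{hrs} proved stability for stochastic gradient descent (SGD), and Sun et al.~\cite{sun} studied it in FL. Our upper bounds use these arguments with unequal sample weights. Our lower bound uses Assouad's method~\cite{assouad} with biased coins, as Agarwal et al.~\cite{agarwal} did for a single loss.

Minimax analyses of personalized FL~\cite{chen,even} also optimize the weights given to clients. There the difficulty is that clients have different distributions. Here they have the same distribution but observe different losses, and one sample may serve several exits. Salmani et al.~\cite{salmani} study the separate roles of loss weights and sampling weights in multi-domain training. An error floor quadratic in a weighting error appears in~\cite{morishita}.

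\subsection{Federated Optimization}

The optimization analysis in~\cite{kaplan} builds on~\cite{li}. Sharper analyses of local steps and client sampling are available~\cite{scaffold,glasgow,wang}, and our Lemma~\ref{lem:fedavg} adapts this type of argument. Our new algorithm spends its local computation on larger batches, as advocated by Woodworth et al.~\cite{woodworth}, and uses the two-phase step sizes of Stich~\cite{stich}. We claim no novelty for these optimization tools. What is new is the program $\Psi$, the weights and data split derived from it, and the lower bound built from its Lagrange multipliers.

\section{Minimax Federated Training for CISs}

We state the problem (Sec.~\ref{sec:problem}), the algorithm (Sec.~\ref{sec:alg}), the guarantees (Sec.~\ref{sec:theory}), and their consequences for configuration (Sec.~\ref{sec:rules}).

\subsection{Problem Formulation}\label{sec:problem}

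\paragraph{Data and objective.}
There are $N$ nodes and a set of exits $\Ex=\{1,\dots,E\}$. Node $i$ stores a dataset $S_i$ of $n_i\ge2$ samples. All $n=\sum_i n_i$ samples are drawn independently from an unknown distribution $\mathcal D$, and $S$ denotes their collection. Unions and intersections of datasets refer to sample positions.

Exit $e$ has loss $\ell^{(e)}(\ww,z)$ and population loss $F_e(\ww)=\E_{z\sim\mathcal D}\,\ell^{(e)}(\ww,z)$. The serving rates $\LL$ and the training weights $\LLa$ are probability vectors on $\Ex$, and $\delta=\frac12\norm{\LLa-\LL}_1$. Write $F_{\LL}=\sum_e\Lambda_eF_e$, and define $F_{\LLa}$ likewise. The true error of a random output $\uu$ in the hypothesis space $\W\subset\R^d$ is
\[
\etrue=\E\,F_{\LL}(\uu)-\min_{\W}F_{\LL}.
\]

\paragraph{Participation.}
In each of $T$ rounds, node $i$ is selected for at most one exit, and for exit $e$ with probability $p_{i,e}$. Selections are independent across nodes and rounds, and independent of the data. Let
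\[
\Pairs=\{(i,e):p_{i,e}>0\},\qquad \Ce=\{i:p_{i,e}>0\},\qquad \Sep=\bigcup_{i\in\Ce}S_i .
\]
We assume that each $\Ce$ is nonempty.

We call $\bm p$ \emph{hierarchical} if the exits can be divided into classes such that the sets $\Ce$ within a class are totally ordered by inclusion, and sets from different classes are disjoint. This covers both configurations in the experiments of~\cite{kaplan}. The sets are disjoint when each node trains only its deepest exit, and nested when it also trains all earlier exits.

\paragraph{Protocols.}
A selected node has a budget of $Jb$ samples, corresponding to $J$ steps with batch size $b$. In a \emph{protocol}, each selected pair $(i,e)$ queries at most $Jb$ positions of $S_i$. Each query reveals the entire function $\ell^{(e)}(\cdot,z)$ for the sample $z$ at that position. Queries and the output may depend on all earlier answers at all nodes, and on independent randomness. The protocol knows $\W$ and the maps $\ell^{(e)}$, but has no other access to the data. Computation and message sizes are unrestricted. Every gradient method with this budget is a protocol, including that of~\cite{kaplan}.

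\paragraph{Effective sample sizes.}
The pair $(i,e)$ has expected total budget $m_{i,e}=p_{i,e}TJb$. Let $d_e\ge2$ bound the pseudo-dimension of $\{z\mapsto\ell^{(e)}(\ww,z):\ww\in\W\}$, and define
\[
\nu_{i,e}=\min\{n_i,m_{i,e}\},\qquad \nu_e=\sum_i\nu_{i,e},\qquad r_e=\min\big\{1,\sqrt{d_e/\nu_e}\big\}.
\]
We write $p_{\min}$ and $m_{\min}$ for minima over $\Pairs$, and $d_{\min}=\min_ed_e$. The losses will be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$.

\subsection{A Load-Balanced Algorithm}\label{sec:alg}

Our algorithm and our lower bound both come from the convex program
\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi(\LL)=\min_{\bm a\ge0,\ \bm\theta\ge0}\quad&
\sum_e r_ea_e+\kappa\sum_i\frac{\theta_i^2}{n_i}+\kappa\sum_{(i,e)\in\Pairs}\frac{\theta_{i,e}^2}{m_{i,e}}\\
\text{s.t.}\quad& a_e+\sum_{i\in\Ce}\theta_{i,e}=\Lambda_e\quad\text{for all }e,
\end{aligned}
\end{equation}
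where $\theta_i=\sum_{e:(i,e)\in\Pairs}\theta_{i,e}$ is the \emph{load} of node $i$. Each exit divides its weight. The part $a_e$ is charged at the uniform convergence rate $r_e$. The rest is assigned to nodes and charged quadratically, once against their data and once against their gradient budget. Exits interact only through the loads.

Algorithm~\ref{alg:main} turns a solution into aggregation weights $\alpha_{i,e}$ with $\sum_i\alpha_{i,e}=\La_e$. Exits charged mostly at the rate $r_e$ use one half of each dataset, and the other exits use the second half. This keeps a heavily weighted exit of low dimension from spoiling the stability bound for the others. The server holds the model fixed for several rounds at a time, so that every pair reports before each update. Set
\[
K=\lceil2\kappa\ln(3n)\rceil,\qquad \tau=\Big\lfloor\frac{T}{2K}\Big\rfloor,\qquad
\eta_k=\frac1{2L},\quad \eta_{K+k}=\frac{2}{\mu(4\kappa+k)}\quad(1\le k\le K).
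\]

\begin{algorithm}[ht]
\caption{Load-balanced federated training of early exits}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial model $\ww_1\in\W$, weights $\LLa$, and the parameters above.
\STATE Compute an optimal solution $(\bm a,\bm\theta)$ of $\Psi(\LLa)$. Let $\Ex'=\{e:a_e\ge\La_e/2\}$ and $\Ex''=\Ex\setminus\Ex'$.
\STATE Node $i$ puts its first $\lfloor n_i/2\rfloor$ samples in $S_i'$ and the rest in $S_i''$.
\STATE For $e\in\Ex'$ and $i\in\Ce$, set $\alpha_{i,e}=\La_e\nu_{i,e}/\nu_e$ and $S_{i,e}=S_i'$.
\STATE For $e\in\Ex''$ and $i\in\Ce$, set $\alpha_{i,e}=\La_e\theta_{i,e}/(\La_e-a_e)$ and $S_{i,e}=S_i''$.
\FOR{stage $k=1$ to $2K$}
\FOR{$\tau$ rounds}
\STATE Each selected pair $(i,e)$ receives $\ww_k$ and reports the mean of $\nabla\ell^{(e)}(\ww_k,z)$ over $Jb$ independent uniform draws $z$ from $S_{i,e}$.
\ENDFOR
\STATE If some $(i,e)\in\Pairs$ reported fewer than $p_{i,e}\tau/2$ times in this stage, abort and return $\ww_1$.
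\STATE Let $\bm g_{i,e}$ be the mean of the reports of $(i,e)$ in this stage, and $\bm g_k=\sum_{\Pairs}\alpha_{i,e}\bm g_{i,e}$.
\STATE $\ww_{k+1}=\Pi_{\W}(\ww_k-\eta_k\bm g_k)$.
\ENDFOR
\STATE Return the average $\wb$ of $\ww_{K+k+1}$, $1\le k\le K$, with weights proportional to $4\kappa+k-1$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}\label{sec:theory}

\begin{assumption}\label{as:bounded}
For all $e$, $z$, and $\ww\in\W$, we have $0\le\ell^{(e)}(\ww,z)\le M$.
\end{assumption}
\begin{assumption}\label{as:convex}
Each $\ell^{(e)}(\cdot,z)$ is $L$-smooth and $\mu$-strongly convex on $\R^d$.
\end{assumption}
\begin{assumption}\label{as:domain}
The set $\W$ is convex and compact. It contains the minimizer of each $\ell^{(e)}(\cdot,z)$ and the minimizer $\ww^\star$ of $F_{\LL}$.
\end{assumption}

These are Assumptions 1--4 of~\cite{kaplan} with two conventions made explicit. First, conditions on the local empirical losses are required for every dataset. Taking a dataset of identical samples gives the per-sample form above. Second, smoothness and strong convexity hold outside $\W$ too, since the local iterates of~\cite{kaplan} are not projected.

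Fix $M,L,\mu,(d_e),(n_i),\bm p,\LL,T,J,b$. An \emph{instance} is a choice of $d$, $\W$, losses, $\mathcal D$, and initial model that is consistent with these values and with Assumptions~\ref{as:bounded}--\ref{as:domain}. Define
\[
T_0=\frac1{p_{\min}}\max\Big\{32K\ln(2KNEn),\ \frac{\kappa^2}{d_{\min}Jb}\Big\},
\qquad
\rho=\begin{cases}1&\text{if $\bm p$ is hierarchical},\\
\min\big\{E,\max\{1,\sqrt{\kappa/d_{\min}}\}\big\}&\text{otherwise.}\end{cases}
\]
Throughout, $C$ and $c$ denote positive universal constants.

\begin{theorem}\label{thm:main}
Let $T\ge T_0$.
\begin{enumerate}
\item[(a)] On every instance and for every $\LLa$, Algorithm~\ref{alg:main} has
\[
\etrue\le CM\big(\Psi(\LL)+\min\{\delta,\kappa\delta^2\}\big).
\]
\item[(b)] Every protocol has $\etrue\ge cM\Psi(\LL)/\rho$ on some instance.
\item[(c)] For every $\LLa$, Algorithm~\ref{alg:main} has $\etrue\ge cM\min\{\delta,\kappa\delta^2\}$ on some instance.
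\end{enumerate}
In particular, if $\bm p$ is hierarchical or $d_{\min}\ge\kappa$, the minimax true error is $\Theta(M\Psi(\LL))$, and the bound in (a) is the worst-case error of Algorithm~\ref{alg:main} up to universal constants.
\end{theorem}

The proof also gives a closed form. For every $\bm p$ and $T\ge T_0$, the minimax true error lies between $cM\Phi_1$ and $CEM\Phi_1$, where
\begin{equation}\label{eq:closed}
\Phi_1=\sum_e\Lambda_e\min\Bigg\{1,\ \sqrt{\frac{d_e}{\nu_e}},\ \frac{\kappa\Lambda_e}{\nu_e}\Bigg\}.
\end{equation}
The last entry makes the error quadratic in the serving rate, inversely proportional to the effective sample size, and independent of the dimension. The price of limited computation enters only through $p_{i,e}TJb$. It therefore decreases with $J$, whereas the last term of~\eqref{eq:old} eventually grows with $J$.

Our second result concerns the \emph{original algorithm}, by which we mean Algorithm~1 of~\cite{kaplan} with server step size $1$ and the local step sizes of its main theorem. In round $t$, each selected pair starts from $\ww^{(t)}$ and takes $J$ SGD steps on its empirical loss. The step sizes are
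\[
\eta^{(t,j)}=\frac{2}{\mu(\gamma+(t-1)J+j+1)},\qquad 0\le j<J,\qquad \gamma=\max\{8\kappa,J\}-1.
\]
With $\bm U_{i,e}$ the resulting displacement and $\alpha_{i,e}=\La_en_i/|\Sep|$, the server sets $\ww^{(t+1)}=\Pi_\W(\ww^{(t)}+\sum\alpha_{i,e}\bm U_{i,e}/p_{i,e})$, summing over the selected pairs. The initial model lies in $\W$ and the output is $\ww^{(T)}$. As in~\cite{kaplan}, the mini-batch gradients are unbiased, with variance at most $\sigma_{i,e}^2$ on $\W$. Put $G=\min\{\sqrt{2LM},L\diam(\W)\}$.

\begin{theorem}\label{thm:original}
On every instance, and for all $\bm p$, $\LLa$, and $T\ge1$, the original algorithm satisfies
\begin{align*}
\etrue\le{}&\underbrace{CM\sum_e\La_e\min\Bigg\{1,\sqrt{\frac{d_e}{|\Sep|}},\ \frac{\kappa}{|\Sep|}\sum_f\La_f\frac{|\Sep\cap\Sfp|}{|\Sfp|}\Bigg\}}_{\epsilon_{\mathrm{gen}}}\\
&+\underbrace{CM\min\{\delta,\kappa\delta^2\}}_{\epsilon_{\mathrm{bias}}}
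+\underbrace{C\Big(\frac{\kappa V}{\mu T}+\frac{\kappa^4M}{T^2}\Big)}_{\epsilon_{\mathrm{opt}}},
\end{align*}
where $V=\sum_{\Pairs}\alpha_{i,e}^2\big(\sigma_{i,e}^2/J+G^2(1-p_{i,e})/p_{i,e}\big)$.
\end{theorem}

Up to constants, the first two terms never exceed their counterparts in~\eqref{eq:old}. The sum over $f$ is at most $1$. The $1/T$ term has $V$ in place of the quantity $B/J\ge V$ of~\cite{kaplan}, and the drift caused by local steps appears only at order $1/T^2$. Both theorems are proved in the appendix.

\subsection{Configuration Rules}\label{sec:rules}

\paragraph{Exit weights.}
When $\rho=O(1)$, Theorem~\ref{thm:main} shows that Algorithm~\ref{alg:main} with $\LLa=\LL$, the ``Serving Rate'' rule of~\cite{kaplan}, is minimax optimal. This holds even if a busy exit has very little data. Other weights remain optimal up to constants exactly when $\delta=O(\max\{\Psi,\sqrt{\Psi/\kappa}\})$, with $\Psi=\Psi(\LL)$. This is a worst-case statement. Reweighting may still help when some exits are known to be less noisy than others.

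\paragraph{Node weights.}
If the sets $\Ce$ are disjoint and $\LLa=\LL$, then $\epsilon_{\mathrm{gen}}$ in Theorem~\ref{thm:original} equals $CM\Phi_1$ for large $T$. The original algorithm is then minimax optimal as $T\to\infty$. When the sets overlap, weighting by dataset size can overload a node that trains many exits. The term $\theta_i^2/n_i$ in~\eqref{eq:psi} prevents this.

\section{Examples}

\paragraph{A deep exit with little data.}
Take two exits with $\mathcal C_2\subset\mathcal C_1$. Let exit 2 have serving rate $\lambda$, access to $n_0\ge\kappa\lambda$ samples, and $d_2\ge n_0$. Let exit 1 have at least $n_0/\lambda^2$ samples. For every $\LLa$, the first two expressions in~\eqref{eq:old} sum to at least $\La_2+|\La_2-\lambda|\ge\lambda$. By~\eqref{eq:closed}, the minimax true error for large $T$ is $\Theta(M\kappa\lambda^2/n_0)$.

\paragraph{One node that helps every exit.}
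Take $E$ nodes with $n_0$ samples each, uniform serving rates, and $\Ce=\{e,E\}$. Let $\ell^{(e)}(w,z)=(w-z)^2/2$ on $\W=[-2,2]$, with $z$ uniform on $\{-1,1\}$. Then $\kappa=1$, $M=9/2$, and the excess loss of $w$ is $w^2/2$.

By Lemma~\ref{lem:fedavg}, the original algorithm converges in mean square to the weighted sample mean. Node $E$ receives at least half of the weight of every exit. Hence, for every $\LLa$, this mean has variance at least $1/(4n_0)$, and the limiting true error is at least $1/(8n_0)$.

In contrast, the feasible point $\theta_{e,e}=1/E$ gives $\Psi(\LL)\le2/(En_0)$ for large $T$. Algorithm~\ref{alg:main} is therefore better by a factor $\Omega(E)$. No analysis of the original algorithm can give Theorem~\ref{thm:main}(a) for all $\bm p$.

\section{Conclusion}

For hierarchical systems with bounded, smooth, strongly convex losses, one convex program determines the minimax true error and gives aggregation weights that attain it. For general overlaps between exits, our bounds differ by the factor $\rho\le E$. We have not determined the best threshold $T_0$, or whether the data split is necessary. As in~\cite{kaplan}, the theory assumes convex losses and a common serving distribution for all exits.

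\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 1983.
\bibitem{be} O. Bousquet, A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{chen} S. Chen, Q. Zheng, Q. Long, W. Su. Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? arXiv:2103.01901.
\bibitem{dudley} R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1967.
\bibitem{even} M. Even, L. Massouli\'e, K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097.
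\bibitem{glasgow} M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. arXiv:2111.03741.
\bibitem{guo} D. Guo, J. Wu, S. M. Yiu. When do early-exit networks generalize? A PAC-Bayesian theory of adaptive depth. arXiv:2604.15764.
\bibitem{hrs} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 1995.
\bibitem{kaplan} C. Kaplan, A. Rodio, T. Si Salem, C. Xu, G. Neglia. Federated learning for collaborative inference systems: The case of early exit networks. arXiv:2405.04249.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
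\bibitem{lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
\bibitem{li} X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang. On the convergence of FedAvg on non-IID data. \emph{ICLR}, 2020.
\bibitem{liu} B. Liu, Z. Zhou, C. Fang, Y. Tong. Federated personalization of early-exit networks. arXiv:2601.10015.
\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{morishita} G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604.
\bibitem{submodel} \emph{On the convergence and stability of distributed sub-model training.} arXiv:2511.06132.
\bibitem{salmani} M. Salmani, P. Worah, M. Razaviyayn, V. Mirrokni. Sampling and loss weights in multi-domain training. arXiv:2511.06913.
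\bibitem{ssss} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem{stich} S. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.
\bibitem{sun} Z. Sun, X. Niu, E. Wei. Understanding generalization of federated learning via stability: Heterogeneity matters. arXiv:2306.03824.
\bibitem{branchy} S. Teerapittayanon, B. McDanel, H. T. Kung. BranchyNet: Fast inference via early exiting from deep neural networks. \emph{ICPR}, 2016.
\bibitem{wang} Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239.
\bibitem{woodworth} B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Generalization and Bias Error}

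We use three standard facts about an $L$-smooth, $\mu$-strongly convex function $f$ on $\R^d$.
\begin{itemize}
\item It satisfies $\norm{\nabla f}^2\le2L(f-\min f)$.
\item If $\bm v$ minimizes $f$ over $\W$, then $f(\ww)-f(\bm v)\ge\frac\mu2\norm{\ww-\bm v}^2$ on $\W$.
\item For $0\le\eta\le1/L$, the map $\ww\mapsto\ww-\eta\nabla f(\ww)$ is $(1-\eta\mu)$-Lipschitz.
\end{itemize}
Under our assumptions, it follows that every loss has gradient norm at most $G$ on $\W$, and that
\[
G^2/\mu\le2\kappa M,\qquad \diam(\W)^2\le8M/\mu.
\]

Both algorithms minimize an objective of the form
\[
F_S(\ww)=\sum_{s=1}^n\sum_e\omega_{s,e}\,\ell^{(e)}(\ww,z_s),\qquad \omega_{s,e}\ge0,\qquad\sum_s\omega_{s,e}=\La_e,
\]
with deterministic weights. In Algorithm~\ref{alg:main}, $\omega_{s,e}=\alpha_{i,e}/|S_{i,e}|$ for $s\in S_{i,e}$. In the original algorithm, $\omega_{s,e}=\La_e/|\Sep|$ for $s\in\Sep$. All other weights are zero. Let $\omega_s=\sum_e\omega_{s,e}$, and let $\wh$ minimize $F_S$ over $\W$.

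Call a randomized map $S\mapsto\uu(S)\in\W$ \emph{stable} if
\[
\E\norm{\uu(S)-\uu(S^s)}\le2G\omega_s/\mu
\]
whenever $S$ and $S^s$ differ only in position $s$. The expectation is over the internal randomness, which the two runs share.

\begin{lemma}\label{lem:gen}
The minimizer $\wh$ is stable. Every stable $\uu$ satisfies
\begin{align*}
\E F_{\LLa}(\uu)-\min_\W F_{\LLa}\le{}&\E[F_S(\uu)-F_S(\wh)]\\
&+M\sum_e\min\Big\{\La_e,\ C\Big(d_e\sum_s\omega_{s,e}^2\Big)^{1/2},\ 4\kappa\sum_s\omega_{s,e}\,\omega_s\Big\}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\wh'$ minimize $F_{S^s}$ over $\W$, and let $H=F_S-F_{S^s}$. This function is $2G\omega_s$-Lipschitz on $\W$. Adding the two quadratic growth inequalities gives
\[
\mu\norm{\wh-\wh'}^2\le H(\wh')-H(\wh)\le2G\omega_s\norm{\wh-\wh'},
\]
so $\wh$ is stable.

Since $\E F_S(\wh)\le\min_\W F_{\LLa}$, it remains to bound, for each $e$,
\[
\Gamma_e=\E\sum_s\omega_{s,e}\big(F_e(\uu)-\ell^{(e)}(\uu,z_s)\big).
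\]
The bound $\Gamma_e\le M\La_e$ is immediate, and we may assume $\La_e>0$.

For the second bound, symmetrization gives $\Gamma_e\le2\E\sup_{\ww\in\W}\sum_s\varepsilon_s\omega_{s,e}\ell^{(e)}(\ww,z_s)$, with independent uniform signs $\varepsilon_s$. Let $v^2=\sum_s\omega_{s,e}^2$, and let $Q$ put mass $\omega_{s,e}^2/v^2$ at $z_s$. Given $S$, the process has sub-Gaussian increments for the metric $v\norm{\cdot}_{L_2(Q)}$. By Haussler's theorem~\cite{haussler}, a $[0,M]$-valued class of pseudo-dimension at most $d_e$ has an $L_2(Q)$ cover of radius $xM$ and size at most $(C/x)^{2d_e}$, for $0<x\le1$. Dudley's entropy integral~\cite{dudley} then gives
\[
\Gamma_e\le CMv\int_0^1\sqrt{2d_e\ln(C/x)}\,dx\le CMv\sqrt{d_e}.
\]

For the third bound, form $S^s$ by replacing $z_s$ with an independent copy. Then $\E F_e(\uu(S))=\E\,\ell^{(e)}(\uu(S^s),z_s)$, and therefore
\[
\Gamma_e\le\sum_s\omega_{s,e}\,G\,\E\norm{\uu(S^s)-\uu(S)}\le\frac{2G^2}{\mu}\sum_s\omega_{s,e}\omega_s\le4\kappa M\sum_s\omega_{s,e}\omega_s.\qedhere
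\]
\end{proof}

\begin{lemma}\label{lem:bias}
For every $\ww\in\W$,
\[
F_{\LL}(\ww)-F_{\LL}(\ww^\star)\le2\big(F_{\LLa}(\ww)-\min_\W F_{\LLa}\big)+16M\min\{\delta,\kappa\delta^2\}.
\]
\end{lemma}

\begin{proof}
Let $x$ be the left side, $\tilde x=F_{\LLa}(\ww)-\min_\W F_{\LLa}$, and $H=F_{\LL}-F_{\LLa}$. Then $x\le\tilde x+H(\ww)-H(\ww^\star)$. On $\W$ we have $|H|\le M\delta$, so $x\le\tilde x+2M\delta$. The function $H$ is also $2\delta G$-Lipschitz on $\W$, so
\[
H(\ww)-H(\ww^\star)\le2\delta G\sqrt{2x/\mu}\le x/2+4\delta^2G^2/\mu.
\]
This gives $x\le2\tilde x+16\kappa M\delta^2$.
\end{proof}

\section{Optimization Error and the Upper Bounds}

\begin{lemma}\label{lem:sgd}
Let $T\ge T_0$. Algorithm~\ref{alg:main} aborts with probability at most $1/n$. Conditionally on any sequence of selections for which it does not abort, $\wb$ is stable and
\[
\E[F_S(\wb)-F_S(\wh)]\le\frac{4M}{3n}+128\,\kappa M\sum_{\Pairs}\frac{\alpha_{i,e}^2}{m_{i,e}}.
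\]
\end{lemma}

\begin{proof}
We have $\tau\ge T/(4K)\ge8\ln(2KNEn)/p_{\min}$. By the Chernoff bound, a given pair reports too rarely in a given stage with probability at most $\exp(-p_{i,e}\tau/8)\le1/(2KNEn)$. A union bound proves the first claim. Now fix $S$ and a sequence of selections with no abort.

\emph{Stability.} The vector $\bm g_k$ is the gradient at $\ww_k$ of $\sum_{s,e}\hat\omega_{s,e}\ell^{(e)}(\cdot,z_s)$. The random weights $\hat\omega_{s,e}$ are nonnegative, sum to $1$, have means $\omega_{s,e}$, and do not depend on the data values. Run the algorithm on $S^s$ with the same draws, obtaining iterates $\ww_k'$. The gradient step contracts and the projection is nonexpansive, so
\[
\E\norm{\ww_{k+1}-\ww_{k+1}'}\le(1-\eta_k\mu)\,\E\norm{\ww_k-\ww_k'}+2\eta_kG\omega_s.
\]
By induction these expectations are at most $2G\omega_s/\mu$. Averaging preserves the bound.

\emph{Convergence.} In each stage, the pair $(i,e)$ averages at least $Jbp_{i,e}\tau/2\ge m_{i,e}/(8K)$ independent gradients. Given the past, $\bm\chi_k=\nabla F_S(\ww_k)-\bm g_k$ therefore has mean zero and second moment at most
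\[
V_0=8KG^2\sum_{\Pairs}\alpha_{i,e}^2/m_{i,e}.
\]
We derive the usual one-step inequality (cf.~\cite{lan}). Write $\ww,\ww^+,\eta$ for $\ww_k,\ww_{k+1},\eta_k$. Smoothness with strong convexity, optimality of the projection, and Young's inequality give, respectively,
\begin{align*}
F_S(\ww^+)-F_S(\wh)&\le\ip{\bm g_k+\bm\chi_k}{\ww^+-\wh}+\tfrac L2\norm{\ww^+-\ww}^2-\tfrac\mu2\norm{\ww-\wh}^2,\\
\ip{\bm g_k}{\ww^+-\wh}&\le\tfrac1{2\eta}\big(\norm{\ww-\wh}^2-\norm{\ww^+-\wh}^2-\norm{\ww^+-\ww}^2\big),\\
\ip{\bm\chi_k}{\ww^+-\wh}&\le\ip{\bm\chi_k}{\ww-\wh}+\eta\norm{\bm\chi_k}^2+\tfrac1{4\eta}\norm{\ww^+-\ww}^2.
\end{align*}
Put $\Delta_k=\E\norm{\ww_k-\wh}^2$. Since $\eta_k\le1/(2L)$,
\begin{equation}\label{eq:step}
0\le\E[F_S(\ww_{k+1})-F_S(\wh)]\le\frac{(1-\eta_k\mu)\Delta_k-\Delta_{k+1}}{2\eta_k}+\eta_kV_0.
\end{equation}
Over the first $K$ stages, this gives
\[
\Delta_{K+1}\le\exp\Big(-\frac K{2\kappa}\Big)\Delta_1+\frac{V_0}{L\mu}\le\frac{8M}{3n\mu}+\frac{V_0}{L\mu}.
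\]
At stage $K+k$, let $u=4\kappa+k$ and multiply~\eqref{eq:step} by $u-1$. The right side is then at most
\[
\frac\mu4\big((u-1)(u-2)\Delta_{K+k}-u(u-1)\Delta_{K+k+1}\big)+\frac{2V_0}\mu.
\]
The sum over $1\le k\le K$ telescopes. As $K\ge2\kappa$, it is at most
\[
4\mu\kappa^2\Delta_{K+1}+\frac{2KV_0}\mu\le\frac{32\kappa^2M}{3n}+\frac{4KV_0}\mu.
\]
The weights $u-1$ sum to at least $\max\{8\kappa^2,K^2/2\}$. By convexity, $\E[F_S(\wb)-F_S(\wh)]\le4M/(3n)+8V_0/(\mu K)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Condition on selections with no abort. They are independent of $S$, so Lemmas~\ref{lem:gen} and~\ref{lem:sgd} apply. We compare their terms with the optimal solution $(\bm a,\bm\theta)$ of $\Psi(\LLa)$. Note that $T\ge T_0$ implies $m_{\min}\ge\max\{\kappa,\kappa^2/d_{\min}\}$.

Let $e\in\Ex'$, so that $\La_e\le2a_e$. Since $|S_i'|\ge n_i/3\ge\nu_{i,e}/3$, we have $\sum_s\omega_{s,e}^2\le3\La_e^2/\nu_e$. The term of exit $e$ in Lemma~\ref{lem:gen} is therefore at most $CM\La_er_e\le2CMa_er_e$. Its term in Lemma~\ref{lem:sgd} is controlled by
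\[
\kappa\sum_{i\in\Ce}\frac{\alpha_{i,e}^2}{m_{i,e}}
\le\frac{\kappa\La_e^2}{\max\{\nu_e,m_{\min}\}}
\le\La_e\min\Big\{\frac\kappa{m_{\min}},\frac{\kappa}{\sqrt{\nu_em_{\min}}}\Big\}\le\La_er_e\le2a_er_e.
\]

For $e\in\Ex''$ we have $\alpha_{i,e}\le2\theta_{i,e}$, so $\alpha_{i,e}^2/m_{i,e}\le4\theta_{i,e}^2/m_{i,e}$. Only exits in $\Ex''$ use a position $s\in S_i''$, so $\omega_s\le2\theta_i/|S_i''|$ there. Since $|S_i''|\ge n_i/2$,
\[
\sum_{e\in\Ex''}\sum_s\omega_{s,e}\omega_s=\sum_i\sum_{s\in S_i''}\omega_s^2\le8\sum_i\frac{\theta_i^2}{n_i}.
\]

Adding these bounds gives $\E F_{\LLa}(\wb)-\min_\W F_{\LLa}\le CM(\Psi(\LLa)+1/n)$. Aborts contribute at most $M/n$ to the true error. By Lemma~\ref{lem:bias},
\[
\etrue\le CM\big(\Psi(\LLa)+1/n+\min\{\delta,\kappa\delta^2\}\big).
\]

It remains to compare $\Psi(\LLa)$ and $1/n$ with $\Psi(\LL)$. Scale down an optimal solution for $\LL$, exit by exit, until it carries the weights $\min\{\Lambda_e,\La_e\}$. Its cost does not increase. The missing weights $(\La_e-\Lambda_e)_+$ sum to $\delta$. On their own, they cost at most $\delta$ if placed in $\bm a$, and at most $2\kappa\delta^2$ if placed in $\bm\theta$, because $n_i,m_{i,e}\ge1$. The cost of a sum of two points is at most twice the sum of their costs. Hence
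\[
\Psi(\LLa)\le2\Psi(\LL)+4\min\{\delta,\kappa\delta^2\}.
\]
Finally, $r_e\ge1/n$ and $\sum_i\theta_i^2/n_i\ge(\sum_i\theta_i)^2/n$. A feasible point with $\sum_ea_e=x$ thus costs at least $(x+(1-x)^2)/n$, so $\Psi(\LL)\ge3/(4n)$.
\end{proof}

We now turn to the original algorithm. For a random vector, $\Var$ denotes the trace of its covariance.

\begin{lemma}\label{lem:fedavg}
For every $S$, the original algorithm satisfies
\[
L\,\E\norm{\ww^{(T)}-\wh}^2\le C\Big(\frac{\kappa V}{\mu T}+\frac{\kappa^4M}{T^2}\Big).
\]
\end{lemma}

\begin{proof}
Fix a round $t$ and condition on $\ww=\ww^{(t)}$. Let $\gamma_0=(\gamma+1)/J\in[1,8\kappa]$, $u=t+\gamma_0$, and $h=\sum_j\eta^{(t,j)}$. Each step size lies between $2/(\mu Ju)$ and $4/(\mu Ju)$, so
\[
\frac2u\le\mu h\le\frac4u,\qquad\sum_j(\eta^{(t,j)})^2\le\frac{16}{J\mu^2u^2}.
\]

Define the local run for every pair in $\Pairs$, selected or not, using independent batches. Let $f_j$ be the batch losses and $\bm x_j$ the iterates of one run. The gradient step is nonexpansive, so $\norm{\bm x_{j+1}-\ww}\le\norm{\bm x_j-\ww}+\eta^{(t,j)}G$. Thus all iterates stay within $Gh$ of $\ww$, and
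\[
\norm{\bm U_{i,e}}\le Gh,\qquad\Big\lVert\bm U_{i,e}+\sum_j\eta^{(t,j)}\nabla f_j(\ww)\Big\rVert\le LGh^2.
\]

Let $\xi_{i,e}$ be the selection indicators and $\bm Z=\sum_\Pairs\alpha_{i,e}\xi_{i,e}\bm U_{i,e}/p_{i,e}$. Then $\norm{\E\bm Z+h\nabla F_S(\ww)}\le LGh^2$. For fixed vectors $\bm v_e$,
\begin{align*}
\Var\Big(\sum_e\xi_{i,e}\bm v_e\Big)&=\sum_ep_{i,e}(1-p_{i,e})\norm{\bm v_e}^2-\sum_{e\ne f}p_{i,e}p_{i,f}\ip{\bm v_e}{\bm v_f}\\
&\le2\sum_ep_{i,e}(1-p_{i,e})\norm{\bm v_e}^2,
\end{align*}
since $\sum_{f\ne e}p_{i,f}\le1-p_{i,e}$. The law of total variance now gives
\[
\Var\bm Z\le\sum_\Pairs\alpha_{i,e}^2\Big(\Var\bm U_{i,e}+2G^2h^2\frac{1-p_{i,e}}{p_{i,e}}\Big)\le\frac{32V}{\mu^2u^2}+2L^2G^2h^4.
\]

Suppose $u\ge4\kappa$, so that $h\le1/L$. Since $\wh=\Pi_\W(\wh-h\nabla F_S(\wh))$, we have
\[
\norm{\ww^{(t+1)}-\wh}\le\norm{\ww+\bm Z-\wh+h\nabla F_S(\wh)}.
\]
The mean of the vector on the right has norm at most $(1-2/u)\norm{\ww-\wh}+LGh^2$. Use $(x+y)^2\le(1+1/u)x^2+(1+u)y^2$ and $(1+1/u)(1-2/u)^2\le(1-1/u)^3$. With $\Delta_t=\E\norm{\ww^{(t)}-\wh}^2$, we obtain
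\[
u^3\Delta_{t+1}\le(u-1)^3\Delta_t+\frac{32Vu}{\mu^2}+\frac{512\kappa^2G^2}{\mu^2}.
\]

Let $t_0\ge1$ be the first round with $u\ge4\kappa$. In that round $u-1\le8\kappa$. If $T\ge t_0$, sum from $t_0$ to $T-1$ and divide by $(T-1+\gamma_0)^3$, noting that $T-1+\gamma_0\ge T$:
\[
\Delta_T\le\frac{(8\kappa)^3}{T^3}\cdot\frac{8M}\mu+\frac{32V}{\mu^2T}+\frac{512\kappa^2G^2}{\mu^2T^2}.
\]
Multiplying by $L$ proves the claim. If $T<t_0$, then $T<4\kappa$ and $L\Delta_T\le8\kappa M\le128\kappa^3M/T^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
By smoothness, Young's inequality, and the bound $\norm{\nabla F_{\LL}(\wh)}^2\le2L(F_{\LL}(\wh)-F_{\LL}(\ww^\star))$,
\[
F_{\LL}(\ww^{(T)})-F_{\LL}(\ww^\star)\le2\big(F_{\LL}(\wh)-F_{\LL}(\ww^\star)\big)+L\norm{\ww^{(T)}-\wh}^2.
\]
Lemma~\ref{lem:fedavg} bounds the last term. For the first, apply Lemmas~\ref{lem:bias} and~\ref{lem:gen} to $\wh$, using
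\[
\sum_s\omega_{s,e}^2=\frac{\La_e^2}{|\Sep|},\qquad
\sum_s\omega_{s,e}\omega_s=\sum_f\La_e\La_f\frac{|\Sep\cap\Sfp|}{|\Sep|\,|\Sfp|}.\qedhere
\]
\end{proof}

\section{Lower Bounds}

In our hard instances, the exits form groups, and all exits of a group have the same loss. Their weights add up, but observing several of them on one sample is no more informative than observing one. For a nonempty group $X\subseteq\Ex$, define
\[
\Lambda(X)=\sum_{e\in X}\Lambda_e,\qquad d(X)=\min_{e\in X}d_e,\qquad\nu(X)=\sum_i\min\Big\{n_i,\sum_{e\in X}m_{i,e}\Big\},
\]
\[
\phi(X)=\Lambda(X)\min\Bigg\{1,\sqrt{\frac{d(X)}{\nu(X)}},\frac{\kappa\Lambda(X)}{\nu(X)}\Bigg\}.
\]
Let $\Phi$ be the maximum of $\sum_{X\in\mathcal X}\phi(X)$ over families $\mathcal X$ of disjoint groups. The family of singletons gives $\Phi\ge\Phi_1$. We assume $T\ge T_0$ throughout, so $\nu(X)\ge1$.

\begin{lemma}\label{lem:assouad}
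Every protocol has $\etrue\ge M\Phi/896$ on some instance.
\end{lemma}

\begin{proof}
It suffices to treat $M=7$, $L=1$, $\mu=1/\kappa$. The general case follows by multiplying the losses by $M/7$ and dilating the parameter space by $\sqrt{M/(7L)}$.

\emph{Losses.} Fix a nonempty family $\mathcal X$ attaining $\Phi$. Give each $X\in\mathcal X$ its own block $I_X$ of
\[
D_X=\max\big\{1,\lfloor\min\{d(X),\nu(X)\}/2\rfloor\big\}
\]
coordinates. Then $2D_X\le d(X)$ and $\frac14\min\{d(X),\nu(X)\}\le D_X\le\nu(X)$. A sample is $z=(j_X,x_X)_{X\in\mathcal X}$, with $j_X\in I_X$ and $x_X\in\{-1,1\}$. Let $\psi(v)=\frac12(1-1/\kappa)(|v|-1)_+^2$, and set
\begin{gather*}
\W=\{\ww:\norm{\ww}_\infty\le2,\ \norm{\ww}^2\le4\kappa\},\\
\ell^{(e)}(\ww,z)=2+\frac{\norm{\ww}^2}{2\kappa}+\psi(w_{j_X})-x_Xw_{j_X}\qquad(e\in X).
\end{gather*}
Exits in no group have loss $2+\norm{\ww}^2/(2\kappa)$.

These losses are $1$-smooth and $1/\kappa$-strongly convex, and they lie in $[0,7]$ on $\W$. The loss of $e\in X$ depends on $z$ through a variable with $2D_X$ values, so its pseudo-dimension is at most $2D_X\le d_e$.

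Any convex combination of the losses has the form
\begin{equation}\label{eq:form}
2+\sum_j\Big(\frac{w_j^2}{2\kappa}+c_j\psi(w_j)-q_jw_j\Big),\qquad|q_j|\le c_j,\quad\sum_jc_j\le1.
\end{equation}
Its $j$th partial derivative is at least $1/\kappa$ at $w_j=2$ and at most $-1/\kappa$ at $w_j=-2$. Its minimizer therefore has $\norm{\ww}_\infty<2$. Multiplying the stationarity equations by $w_j$ and summing gives $\norm{\ww}^2/\kappa\le\sum_jq_jw_j\le2$. So the minimizer is in the interior of $\W$, and Assumption~\ref{as:domain} holds.

The $j$th summand in~\eqref{eq:form} is nonnegative when $q_jw_j\le0$. At $w_j=\operatorname{sign}(q_j)\min\{1,\kappa|q_j|\}$ it is at most $-\frac12\min\{|q_j|,\kappa q_j^2\}$. Hence the excess of~\eqref{eq:form} over its minimum is at least
\begin{equation}\label{eq:sign}
\frac12\sum_j\min\{|q_j|,\kappa q_j^2\}\,\mathbf 1\{q_jw_j\le0\}.
\end{equation}

\emph{Distributions.} Let $\beta_X=\frac14\sqrt{D_X/\nu(X)}\le\frac14$. For a sign vector $\bm\zeta$ indexed by the coordinates, define $\mathcal D_{\bm\zeta}$ as follows. The components $(j_X,x_X)$ are independent, $j_X$ is uniform on $I_X$, and $\E[x_X\mid j_X=j]=\beta_X\zeta_j$. Then $F_{\LL}$ has the form~\eqref{eq:form} with $q_j=\zeta_j\Lambda(X)\beta_X/D_X$ for $j\in I_X$.

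\emph{Information.} Flip one sign $\zeta_j$ with $j\in I_X$. This changes only the law of $(j_X,x_X)$, and the Kullback--Leibler divergence between its two laws is
\[
\frac{\beta_X}{D_X}\ln\frac{1+\beta_X}{1-\beta_X}\le\frac{8\beta_X^2}{3D_X}=\frac1{6\nu(X)}.
\]
A query for an exit in $X$ reveals exactly the component $(j_X,x_X)$ of the queried sample. Given the past, a component not yet revealed has its original law, and a revealed one is known. Queries for other exits have the same conditional law under both distributions.

At node $i$, the expected number of distinct samples queried for exits in $X$ is at most $\min\{n_i,\sum_{e\in X}m_{i,e}\}$. By the chain rule, the divergence between the two laws of the transcript is thus at most $\nu(X)/(6\nu(X))=1/6$. By Pinsker's inequality, their total variation distance is at most $1/2$.

It follows that, for uniform $\bm\zeta$, the output satisfies $\zeta_jw_j\le0$ with probability at least $1/4$. By~\eqref{eq:sign}, the true error averaged over $\bm\zeta$ is at least
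\[
\frac18\sum_{X\in\mathcal X}\Lambda(X)\min\Big\{\beta_X,\frac{\kappa\Lambda(X)}{16\nu(X)}\Big\}\ge\frac\Phi{128},
\]
because $\beta_X\ge\frac18\min\{1,\sqrt{d(X)/\nu(X)}\}$. Some $\bm\zeta$ attains at least this average.
\end{proof}

It remains to choose the groups. We sort the exits by their Lagrange multipliers in~\eqref{eq:psi}.

\begin{lemma}\label{lem:dual}
We have $\Psi(\LL)\le(E+1)\Phi_1$ and $\Psi(\LL)\le176\,\rho\,\Phi$.
\end{lemma}

\begin{proof}
\emph{Step 1: singletons.} If $r_e\le\kappa\Lambda_e/\nu_e$, put all the weight of exit $e$ in $a_e$. Otherwise set $\theta_{i,e}=\Lambda_e\nu_{i,e}/\nu_e$. Since $\theta_i^2\le E\sum_e\theta_{i,e}^2$, the two quadratic terms of~\eqref{eq:psi} sum to at most $(E+1)\kappa\sum_\Pairs\theta_{i,e}^2/\nu_{i,e}$. An exit of the second kind contributes $(E+1)\kappa\Lambda_e^2/\nu_e$ to this sum. This proves the first claim, and hence $\Psi(\LL)\le2E\Phi$.

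\emph{Step 2: levels.} Now let $(\bm a,\bm\theta)$ be optimal, and let $Q$ be the sum of its two quadratic terms. The constraints are linear, so the Karush--Kuhn--Tucker conditions give multipliers $y_e$ with
\begin{equation}\label{eq:kkt}
y_e\le r_e,\qquad y_e\le\frac{2\kappa\theta_i}{n_i}+\frac{2\kappa\theta_{i,e}}{m_{i,e}}\quad(i\in\Ce).
\end{equation}
Equality holds in the first inequality if $a_e>0$, and in the second if $\theta_{i,e}>0$. Thus $0<y_e\le1$ whenever $\Lambda_e>0$, and
\[
Y:=\sum_e\Lambda_ey_e=\sum_er_ea_e+2Q\ge\max\{\Psi(\LL),2Q\}.
\]
For $u\in\{1,\frac12,\frac14,\dots\}$, let $X_u=\{e:\Lambda_e>0,\ u\le y_e<2u\}$, and discard the empty levels. We claim that
\begin{equation}\label{eq:levels}
\sum_uu\,\Lambda(X_u)\ge Y/2,\qquad\sum_uu^2\nu(X_u)\le11\kappa Y.
\end{equation}
The first inequality holds by definition. For the second, consider the contribution of node $i$. The levels $u\le4\kappa\theta_i/n_i$ contribute at most $n_i\sum u^2\le\frac{64}3\kappa^2\theta_i^2/n_i$. At a larger level,~\eqref{eq:kkt} gives $u/2\le2\kappa\theta_{i,e}/m_{i,e}$ for each $e\in X_u$ with $i\in\Ce$. Hence $u^2m_{i,e}\le16\kappa^2\theta_{i,e}^2/m_{i,e}$. Each exit lies in at most one level, so summing over nodes gives at most $\frac{64}3\kappa Q\le11\kappa Y$.

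\emph{Step 3: from levels to groups.} Let $\phi_0(X)=\min\{\Lambda(X),\kappa\Lambda(X)^2/\nu(X)\}$ and $\lambda=1/44$. For every group $X\subseteq X_u$,
\begin{equation}\label{eq:tangent}
\phi_0(X)\ge\lambda u\Lambda(X)-\frac{\lambda^2u^2\nu(X)}{4\kappa}.
\end{equation}
For the first entry of the minimum this holds because $\lambda u\le1$. For the second it is the inequality of arithmetic and geometric means.

Suppose each level $X_u$ is partitioned into groups whose values of $\nu$ sum to at most $4\nu(X_u)$. By~\eqref{eq:levels}, the right sides of~\eqref{eq:tangent} then sum to at least
\begin{equation}\label{eq:total}
\lambda Y/2-11\lambda^2Y=Y/176.
\end{equation}
In particular, take the levels themselves as groups. Since $\phi_0(X)\le\Lambda(X)\sqrt{\kappa/\nu(X)}$, we have $\phi(X)\ge\min\{1,\sqrt{d_{\min}/\kappa}\}\,\phi_0(X)$. Therefore
\[
\Psi(\LL)\le176\max\{1,\sqrt{\kappa/d_{\min}}\}\,\Phi.
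\]
Together with Step 1, this proves the lemma when $\bm p$ is not hierarchical.

\emph{Step 4: hierarchical sampling.} We construct a partition as in Step 3 for which~\eqref{eq:tangent} holds with $\phi$ in place of $\phi_0$.

Let $R=\kappa^2/d_{\min}\le m_{\min}$, and call exit $e$ \emph{small} if $|\Sep|<R$. A small exit has $n_i<m_{i,e}$ for all $i\in\Ce$. Thus a group $X$ of small exits has $\nu(X)=|\bigcup_{e\in X}\Sep|$. An exit that is not small has $\nu_e\ge\min\{|\Sep|,m_{\min}\}\ge R$.

Fix a level $u$. Put its exits that are not small, if any, into one group $X$. Then $R\le\nu(X)\le\nu(X_u)$. It follows that $\kappa\Lambda(X)/\nu(X)\le\sqrt{d_{\min}/\nu(X)}$, so $\phi(X)=\phi_0(X)$.

Group the small exits of the level by their class in the hierarchy and by $\lfloor\log_2|\Sep|\rfloor$. In such a group $X$ the datasets are nested, so $\nu(X)=\max_{e\in X}|\Sep|\le2\nu_e$ for every $e\in X$. Choose $e\in X$ with $d_e=d(X)$. By~\eqref{eq:kkt},
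\[
\sqrt{d(X)/\nu(X)}\ge r_e/\sqrt2\ge u/\sqrt2\ge\lambda u.
\]
Hence~\eqref{eq:tangent} holds for $\phi(X)$ here too.

Within one class, the groups of small exits have their values of $\nu$ in distinct dyadic intervals. These values sum to at most three times the largest. Different classes use disjoint nodes, so their largest values sum to at most $\nu(X_u)$. The values of $\nu$ over all groups of the level therefore sum to at most $4\nu(X_u)$. Now~\eqref{eq:total} gives $\Phi\ge Y/176\ge\Psi(\LL)/176$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Part (b) follows from Lemmas~\ref{lem:assouad} and~\ref{lem:dual}. With part (a), these lemmas also prove the bounds stated at~\eqref{eq:closed}.

For (c), use the normalization of Lemma~\ref{lem:assouad}, with $\W=[-2,2]$ and initial model $0$. Let $X=\{e:\Lambda_e>\La_e\}$ and $x_e=\mathbf 1\{e\in X\}-\sum_{f\in X}\La_f\in[-1,1]$. Take
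\[
\ell^{(e)}(w,z)=2+\frac{w^2}{2\kappa}+\psi(w)-x_ew.
\]
These losses have the form~\eqref{eq:form}, lie in $[0,7]$ on $\W$, and do not depend on $z$, so they define an instance. We have $\sum_e\La_ex_e=0$ and $\sum_e\Lambda_ex_e=\delta$. The first identity makes every aggregated gradient vanish at $0$, so Algorithm~\ref{alg:main} returns $0$. By the second identity and~\eqref{eq:sign}, the excess loss at $0$ is at least $\frac12\min\{\delta,\kappa\delta^2\}$. Rescaling gives $\etrue\ge\frac M{14}\min\{\delta,\kappa\delta^2\}$.
\end{proof}

\end{document}
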